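\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathscr P}
\newcommand{\QQ}{\mathscr Q}
\newcommand{\FF}{\mathscr F}
\newcommand{\MM}{\mathscr M}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Complexity $L^0$-Penalized Estimation over All Convex Partitions:\\
Sharp Rates in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider least squares estimation of noisy signals on the grid
$\{1,\dots,n\}^d$, with a penalty $\lambda\sigma^2$ per piece, and admit all
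partitions into convex pieces. A logarithmic $\lambda$ still gives consistency
for every signal in $L^2$. The mean squared error exceeds a multiple of the
penalized approximation error by at most a term of order $\lambda^{-2/(d-1)}$.
This term disappears at a critical penalty of order $n^{1/3}$ for $d=2$ and
$n^{(d-1)/2}$ for $d\ge3$. No estimator improves on either order.

If the pieces must have disjoint convex hulls, the extra term is absent in the
plane. In every dimension $d\ge3$ its order is unchanged for $\lambda$ up to a
power of $n$. The proofs rest on sharp bounds for the number of convex
partitions of a grid.
\end{abstract}

\section{Introduction}

This paper deals with least squares estimators for noisy images which pay a
fixed price for each piece of a partition. We let them choose among \emph{all}
partitions of the pixel grid into convex pieces, in any dimension. We prove
consistency, determine the price which is needed for an oracle inequality, and
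find the exact order of the error incurred by paying less.

The data live on the grid $S^n=\{1,\dots,n\}^d$ with $N=n^d$ sites. They have the
form $Y=\bar f+\xi$, where $\bar f$ consists of the pixel means of a signal $f$
and $\xi$ is sub-Gaussian noise of level $\sigma$. The estimator $\hat f$ minimises
\begin{equation}\label{eq:H}
\lambda\sigma^2|\PP|+\|g-Y\|^2
\end{equation}
over partitions $\PP$ and functions $g$ which are smooth on each piece. Let
$\mathcal E_\lambda(f)$ be the minimum of \eqref{eq:H} in the absence of noise.
An oracle inequality bounds $\|\hat f-\bar f\|^2$ by a multiple of
$\mathcal E_\lambda(f)$, and so turns approximation rates into estimation rates.

On the line, the convex sets are the intervals. Then \eqref{eq:H} is the Potts
functional, and a price of order $\ln n$ suffices \cite{BKLMW}. In more dimensions
one usually fixes a small catalogue of convex shapes, such as wedges
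\cite{Donoho}, rectangles \cite{CG,DLV} or triangles. Demaret, Friedrich,
Liebscher and Winkler \cite{DFLW} gave a common theory for such methods. It
requires $\lambda\ge C\ln|\mathscr R^n|$, where $\mathscr R^n$ is the catalogue.
They give two reasons for keeping the search space small: computation, and the
lack of useful noise bounds for large families. We are concerned with the second.
For the catalogue of all convex sets, $\ln|\mathscr R^n|$ has order $N^\theta$,
see \cite{BV}. Here and throughout,
\[
\theta=\frac{d-1}{d+1},\qquad
\rho_n=\begin{cases}n^{1/3}&\text{if }d=2,\\ n^{(d-1)/2}&\text{if }d\ge3.\end{cases}
\]

Let us describe the results informally. For all convex partitions and every
$\lambda\ge C\ln n$ we prove
\begin{equation}\label{eq:intro}
\frac1N\,\E\|\hat f-\bar f\|^2\le\frac5N\,\mathcal E_\lambda(f)
+C\sigma^2\lambda^{-2/(d-1)}.
\end{equation}
In particular, the logarithmic price remains sufficient for consistency. We call
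the last term the \emph{excess}. It can be omitted if $\lambda\ge C\rho_n$. If
$\lambda\le c\rho_n$, every estimator has an excess of this order. Thus $\rho_n$
is the true price of a convex piece, without logarithmic gaps. In three
dimensions it equals $n$, whereas $\ln|\mathscr R^n|$ has order $n^{3/2}$.

Disjoint convex subsets of a grid can have overlapping convex hulls, and one
might blame the excess on this. In the plane that is correct: with disjoint hulls
there is no excess. For $d\ge3$ it is not. We show that, with disjoint hulls,
\eqref{eq:intro} is still sharp for all $\lambda$ up to a power of $n$. Finally,
we locate the price at which pure noise is removed. It is at most
polylogarithmic for $d\le3$, and it is $n^{(d-3)/2}$ up to a logarithm for $d\ge4$.

The statistical tools are classical. They are the metric dimension of Le Cam
\cite{LeCam} and Birg\'e \cite{Birge}, and model selection by chaining
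\cite{Massart}. Since segmentation models are cones, the resulting upper and lower
bounds match for every class of partitions. The new work is geometric. We show,
for example, that for $d\ge3$ the grid has
$\exp\big(\Theta(k(N/k)^\theta)\big)$ partitions into at most $k$ convex pieces
whenever $\rho_n\le k\le N/(\ln n)^{1/\theta}$. So pieces which must fit together
without gaps can be as rich as $k$ unrelated convex sets of the same size.

For a single convex set, the exponent $\theta$ goes back to Andrews \cite{Andrews}
and to B\'ar\'any and Vershik \cite{BV}, whose ideas we use. The corresponding
estimation theory is found in \cite{KT,MT}. Alon and Onn \cite{AO} counted
partitions with disjoint hulls for fixed $k$ and the worst set of $N$ points.
Their exponent of $N$ is linear in $k$ for $d=2$ and quadratic for $d\ge3$.
Quadratic bounds for unions of convex sets appear in \cite{AS,CGSWX}. The idea of
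letting each point belong either to a convex `row' or to a convex `column' occurs
in \cite{CGSWX}, and saddles are a familiar source of such examples
\cite{Chazelle}. In these works the configuration is chosen freely. Here it is a
full grid, all of which must be covered, and its resolution determines the answer.

Section~\ref{s:setting} fixes the notation. Sections~\ref{s:noise}
and~\ref{s:cons} treat arbitrary classes of partitions. The main results,
Theorems~\ref{th:dim} to~\ref{th:pure}, are in Section~\ref{s:convex}. An
approximation lemma is deferred to the Appendix.

\section{The Setting}\label{s:setting}

We use the framework of \cite{DFLW}, with $d\ge2$ and $n\ge2$.

\subsection{Data and Segmentations}

Divide $[0,1)^d$ into $N$ congruent cubes indexed by $S^n$. For
$f\in L^2([0,1)^d)$, let $\bar f\in\R^{S^n}$ be the vector of its means over these
cubes. For $g\in\R^{S^n}$, let $\iota^ng$ be the associated step function. With
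the Euclidean norm $\|\cdot\|$ on $\R^{S^n}$,
\begin{equation}\label{eq:pyth}
\|\iota^ng-f\|_{L^2}^2=N^{-1}\|g-\bar f\|^2+\|\iota^n\bar f-f\|_{L^2}^2 .
\end{equation}
We observe $Y=\bar f+\xi$. The noise vectors for all $n$ are defined on one
probability space, and the following is assumed throughout.

\begin{hypothesis}
$\E\exp\langle\mu,\xi\rangle\le\exp(\sigma^2\|\mu\|^2/2)$ for all
$\mu\in\R^{S^n}$.
\end{hypothesis}

By \emph{Gaussian noise} we mean independent $\mathcal N(0,\sigma^2)$ variables.

Let $\mathfrak P^n$ be a class of partitions of $S^n$ which contains $\{S^n\}$,
and let $\mathfrak P^n_k$ consist of its members with at most $k$ pieces. Each
piece $P$ carries a linear space $\FF_P$ of functions vanishing off $P$, with
$\mathbf 1_P\in\FF_P$ and $\dim\FF_P\le D$. Polynomials of bounded degree are the
standard choice. Put $\FF_\PP=\bigoplus_{P\in\PP}\FF_P$. A \emph{segmentation} is
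a pair $(\PP,g)$ with $\PP\in\mathfrak P^n$ and $g\in\FF_\PP$. The signals with at
most $k$ pieces form the cone
\[
\MM_k=\bigcup\{\FF_\PP:\PP\in\mathfrak P^n_k\}.
\]
The letters $c,C$ denote positive constants which depend only on $d$ and $D$ and
may change from line to line.

\subsection{The Estimator}

For $\lambda>0$, let $(\hat\PP,\hat f)$ be a measurably chosen segmentation
minimising \eqref{eq:H}. The normalised parameter $\gamma_n$ of \cite{DFLW} is
$\lambda\sigma^2/N$. The benchmark is
\[
\mathcal E_\lambda(f)=\min_{(\QQ,g)}\big\{\|g-\bar f\|^2+\lambda\sigma^2|\QQ|\big\}.
\]
By minimality, every segmentation $(\QQ,g)$ satisfies
\begin{equation}\label{eq:basic}
\|\hat f-\bar f\|^2+\lambda\sigma^2|\hat\PP|
\le\|g-\bar f\|^2+\lambda\sigma^2|\QQ|+2\langle\xi,\hat f-g\rangle .
\end{equation}

\section{Noise and Metric Dimension}\label{s:noise}

The following quantity takes the place of the size of the catalogue.

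\begin{definition}
Consider the subsets of $\MM_k$ which, for some $r>0$, lie in a closed ball of
radius $r$ and have mutual distances at least $r/2$. Let $\Delta_n(k)$ be the
logarithm of their largest cardinality, and put
\[
\Delta_n^*(\lambda)=\max_{1\le k\le N}\big(\Delta_n(k)-\lambda k\big)_+ .
\]
A set $Z\subset S^n$ is \emph{$k$-switchable} if there is
$G\subset S^n\setminus Z$ such that $\mathbf 1_{G\cup Z'}\in\MM_k$ for all
$Z'\subset Z$.
\end{definition}

\begin{lemma}\label{la:dim}
(a) $\ln5\le\Delta_n(k)\le\min\{N\ln5,\ \ln|\mathfrak P^n_k|+Dk\ln5\}$.

(b) If $\mathfrak P^n$ has a member with exactly $k$ pieces, then
$\Delta_n(k)\ge k\ln2$.

(c) If $Z$ is $k$-switchable, then $\Delta_n(k)\ge|Z|/8$.
\end{lemma}

\begin{proof}
By comparison of volumes, a maximal $r/2$-separated subset of a $j$-dimensional
ball of radius $r$ has between $2^j$ and $5^j$ points. On the line of constant
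functions, five points are attained. This gives (a) and (b). In (c), the
indicators lie in a ball of radius $r=\sqrt{|Z|}/2$. By the Varshamov--Gilbert
bound \cite{Massart}, at least $e^{|Z|/8}$ of them differ pairwise in at least
$|Z|/4$ sites.
\end{proof}

\begin{proposition}\label{pr:noise}
There is an absolute constant $K\ge128$ such that, for each $f$ and $t\ge0$, with
probability at least $1-2e^{-t}$ all segmentations $(\PP,g)$ satisfy
\[
2|\langle\xi,g-\bar f\rangle|\le\tfrac12\|g-\bar f\|^2
+K\sigma^2\big(\Delta_n(|\PP|)+t\big).
\]
\end{proposition}

\begin{proof}
All constants in this proof are absolute. Let $k$ be the size of an admissible
partition, let $j\ge0$, and put $r_j=2^j\sigma$. By iteration of the definition,
the part of $\MM_k$ within distance $r_j$ of $\bar f$ is covered by
$e^{i\Delta_n(k)}$ balls of radius $2^{-i}r_j$. Add the point $\bar f$ to this set
and apply the tail form of Dudley's inequality
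\cite[Theorem~8.1.6]{Vershynin}. Outside an event of probability $2e^{-t-j-k}$,
all its members satisfy
\[
2|\langle\xi,g-\bar f\rangle|\le C\sigma r_j\sqrt{\Delta_n(k)+t+j+k}
\le r_j^2/8+C\sigma^2(\Delta_n(k)+t).
\]
The second step uses Lemma~\ref{la:dim}(b) and $j=o(4^j)$. The exceptional
probabilities add up to less than $2e^{-t}$. Given $g$, the least possible $j$
has $r_j^2\le4\|g-\bar f\|^2+\sigma^2$.
\end{proof}

\section{Consistency}\label{s:cons}

\subsection{Matching Risk Bounds}

The function $\Delta_n^*$ describes both the excess of $\hat f$ and the least
possible excess.

\begin{theorem}\label{th:general}
(a) For all $f$, $\lambda>0$ and $t\ge0$, with probability at least $1-2e^{-t}$,
\[
\|\hat f-\bar f\|^2\le4\,\mathcal E_\lambda(f)
+4K\sigma^2\big(\Delta_n^*(\lambda/K)+t\big).
\]
(b) Let the noise be Gaussian. The minimax value of $\E\|\tilde f-\bar f\|^2$ over
$\bar f\in\MM_k$ equals $\sigma^2\Delta_n(k)$ up to absolute factors. If $A\ge1$
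and $\Delta_n^*(AK\lambda)>0$, then for every estimator $\tilde f$ there is $f$
with
\[
\E\|\tilde f-\bar f\|^2\ge A\,\mathcal E_\lambda(f)
+K^{-1}\sigma^2\Delta_n^*(AK\lambda).
\]
\end{theorem}

\begin{proof}
(a) In \eqref{eq:basic} write $\hat f-g=(\hat f-\bar f)-(g-\bar f)$. Apply
Proposition~\ref{pr:noise} to both terms and use
$K\Delta_n(k)\le\lambda k+K\Delta_n^*(\lambda/K)$. This gives
\[
\tfrac12\|\hat f-\bar f\|^2\le\tfrac32\|g-\bar f\|^2+2\lambda\sigma^2|\QQ|
+2K\sigma^2(\Delta_n^*(\lambda/K)+t).
\]

(b) Take a set attaining $\Delta_n(k)$. Since $\MM_k$ is a cone, we may scale it
so that $r^2=\sigma^2\Delta_n(k)/2$. The Kullback--Leibler divergences from the
Gaussian law at the centre of the ball are then at most $\Delta_n(k)/4$. By
Fano's inequality, every test between the points errs at one of them with
probability at least $3/4-\ln2/\ln5>1/4$. So at one of them the risk of
$\tilde f$ is at least $\frac14(r/4)^2\ge\sigma^2\Delta_n(k)/K$. There
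$\mathcal E_\lambda(f)\le\lambda\sigma^2k$, and the displayed bound follows by
maximising over $k$. Conversely, least squares over $\MM_k$ satisfies
$\|\tilde f-\bar f\|^2\le2\langle\xi,\tilde f-\bar f\rangle$ if $\bar f\in\MM_k$.
Proposition~\ref{pr:noise} now gives the upper minimax bound.
\end{proof}

\subsection{$L^2$-Convergence}

\begin{corollary}\label{co:cons}
Let $\lambda_n=o(N)$ and $\Delta_n^*(\lambda_n/K)=o(N)$. If
\begin{equation}\label{eq:approx}
\lim_{k\to\infty}\limsup_{n\to\infty}\inf_{g\in\MM_k}\|\iota^ng-f\|_{L^2}=0,
\end{equation}
then $\iota^n\hat f\to f$ in $L^2$ almost surely.
\end{corollary}

\begin{proof}
By \eqref{eq:pyth} and \eqref{eq:approx}, $\mathcal E_{\lambda_n}(f)=o(N)$ and
$\iota^n\bar f\to f$. Use Theorem~\ref{th:general}(a) with $t=2\ln n$ and the
Borel--Cantelli lemma.
\end{proof}

\begin{remark}
For a catalogue $\mathscr R^n$ one has
$|\mathfrak P^n_k|\le(|\mathscr R^n|+1)^k$. Hence there is no excess if
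$\lambda\ge C\ln(|\mathscr R^n|+1)$. Up to the constant, this is the condition
of \cite{DFLW}.
\end{remark}

\section{Convex Segmentations}\label{s:convex}

A set $P\subset\Z^d$ is \emph{convex} if $P=\conv P\cap\Z^d$. Let $\mathfrak C^n$
be the class of all partitions of $S^n$ into convex sets. Let $\mathfrak D^n$ be
the subclass in which the pieces have pairwise disjoint convex hulls.

\subsection{The Price of a Convex Piece}

\begin{theorem}\label{th:dim}
Let $1\le k\le N$.

(a) For the class $\mathfrak C^n$,
\[
c\,k\min\Big\{k,\ \rho_n,\ \Big(\frac Nk\Big)^{\theta}\Big\}\le\Delta_n(k)\le
C\,k\Big(\ln n+\min\Big\{k\ln n,\ \rho_n,\ \Big(\frac Nk\Big)^{\theta}\Big\}\Big).
\]
The upper bound holds for $\ln|\mathfrak C^n_k|$ as well.

(b) For the class $\mathfrak D^n$, one has $\Delta_n(k)\le Ck\ln n$ if $d=2$. If
$d\ge3$ and $N/k\le n^c$, then $\Delta_n(k)\ge c\,k(N/k)^\theta$.
\end{theorem}

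Let $d\ge3$ and $\rho_n\le k\le N/(\ln n)^{1/\theta}$. By
Theorem~\ref{th:general}(b), the minimax risk per pixel for signals with $k$
convex pieces then has the exact order $\sigma^2(k/N)^{2/(d+1)}$.
Lemma~\ref{la:dim}(a) gives the count announced in the introduction.

The proof occupies Sections~\ref{s:count} to~\ref{s:disjoint}. We first draw the
main conclusion.

\begin{theorem}\label{th:main}
(a) For either class, every $f$ and every $\lambda\ge C\ln n$, the inequality
\[
\|\hat f-\bar f\|^2\le5\,\mathcal E_\lambda(f)+C\sigma^2N\lambda^{-2/(d-1)}
\]
holds in expectation, and with probability at least $1-2n^{-2}$. The last term
may be omitted if $\lambda\ge C\rho_n$. It may also be omitted for
$\mathfrak D^n$ if $d=2$.

(b) Let the noise be Gaussian and $A\ge1$. There is $c_A>0$, depending only on
$A$, $d$ and $D$, with the following property. Suppose that the class is
$\mathfrak C^n$ and $1\le\lambda\le c_A\rho_n$, or that it is $\mathfrak D^n$,
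$d\ge3$ and $1\le\lambda\le c_An^c$. Then for every estimator $\tilde f$ there is
$f$ with
\[
\E\|\tilde f-\bar f\|^2\ge A\,\mathcal E_\lambda(f)+c_A\sigma^2N\lambda^{-2/(d-1)}.
\]
\end{theorem}

\begin{proof}
Note that $1/\theta-1=2/(d-1)$. If $\lambda\ge C\ln n$, then
\[
\Delta_n(k)-\lambda k/K\le CN^\theta k^{1-\theta}-\lambda k/(2K).
\]
The right side is positive only for $k\le CN\lambda^{-1/\theta}$. Hence
$\Delta_n^*(\lambda/K)\le CN\lambda^{-2/(d-1)}$. In the two special cases,
Theorem~\ref{th:dim} gives $\Delta_n^*(\lambda/K)=0$. Since
$\mathcal E_\lambda(f)\ge\lambda\sigma^2$, part (a) follows from
Theorem~\ref{th:general}(a).

For (b), let $r=CA\lambda$ with $C$ large, and let
$k=\lfloor Nr^{-1/\theta}\rfloor$. If $c_A$ is small, the lower bounds of
Theorem~\ref{th:dim} apply and give $\Delta_n(k)\ge ckr\ge2AK\lambda k$. For
$\mathfrak C^n$ we use here that $N\rho_n^{-1/\theta}\ge\rho_n$, so that $k\ge r$.
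Thus $\Delta_n^*(AK\lambda)\ge cNr^{-2/(d-1)}$, and Theorem~\ref{th:general}(b)
applies.
\end{proof}

\begin{corollary}
For either class the following holds almost surely.

(a) If $C\ln n\le\lambda_n=o(N)$ and $f\in L^2$, then $\iota^n\hat f\to f$ in $L^2$.

(b) Let $f$ be constant on both sides of the graph of a function with Lipschitz
gradient, and let $\lambda_n=C\rho_n$. Then $\|\iota^n\hat f-f\|_{L^2}^2=O(1/n)$.
\end{corollary}

\begin{proof}
Partitions into boxes show that \eqref{eq:approx} holds for continuous $f$, and
hence for all $f\in L^2$. So (a) follows from Corollary~\ref{co:cons}. For (b),
divide the grid into $O(n^{(d-1)/2})$ vertical prisms of width about $\sqrt n$,
and split each by a tangent hyperplane of the graph. Only $O(n^{d-1})$ pixels are
misrepresented, and so $\mathcal E_{\lambda_n}(f)=O(n^{d-1})$. Apply
Theorem~\ref{th:main}(a), the Borel--Cantelli lemma and \eqref{eq:pyth}.
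\end{proof}

No reconstruction which is constant on pixels improves on (b). For the indicator
of $\{x_d\le x_1\}$, the last term in \eqref{eq:pyth} equals $1/(4n)$.

\subsection{Counting Convex Partitions}\label{s:count}

We need three classical results.
\begin{itemize}
\item[(D)] If finitely many convex subsets of $\R^d$ have no common lattice point,
then the same is true for at most $2^d$ of them (Doignon \cite{Doignon}).
\item[(B)] For $l\ge2$ and $0<\varepsilon\le1$, the convex bodies in $[-1,1]^l$
fall into at most $\exp(C_l\varepsilon^{-(l-1)/2})$ classes of Hausdorff diameter
at most $\varepsilon$ (Bronshtein \cite{Bronshtein}).
\item[(H)] A lattice in a Euclidean space of dimension $j$ has a basis whose
lengths have product at most $C_j$ times the covolume (Hermite's inequality).
\end{itemize}
We also use that half-spaces cut at most $n^C$ different subsets out of $S^n$.

\begin{lemma}\label{la:helly}
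Let $P$ be a piece of a partition in $\mathfrak C^n_k$, and let $\conv P$ be
written as a finite intersection of convex sets. Then at most $2^dk$ of these
sets already cut $P$ out of $S^n$.
\end{lemma}

\begin{proof}
For each other piece $P'$, apply (D) to the given sets together with $\conv P'$.
At most $2^d$ of the given sets have no common point in $P'$. The pieces cover
$S^n$, and so these selections together suffice.
\end{proof}

Next we introduce adapted coordinates. Let $P\subset S^n$ be convex of affine
dimension $j$. Choose $v_0,\dots,v_j\in P$ spanning a simplex $\Sigma$ of maximal
volume, and identify the lattice points of its affine hull with $\Z^j$. Apply (H)
to the norm $(\sum_l\langle\nu,v_l-v_0\rangle^2)^{1/2}$. It yields a basis
$\nu_1,\dots,\nu_j$ of $\Z^j$ for which the positive integers
$n_i=\sum_l|\langle\nu_i,v_l-v_0\rangle|$ satisfy
\[
V:=n_1\cdots n_j\le C\vol\Sigma .
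\]
By maximality, each point of $P$ is $v_0+\sum_la_l(v_l-v_0)$ with $|a_l|\le1$. In
the lattice coordinates $\langle\nu_i,x-v_0\rangle$, the set $P$ therefore lies in
the box $\prod_i[-n_i,n_i]$. We call the affine hull, with these coordinates and
this box, the \emph{frame} of $P$. It can be chosen as a function of
$v_0,\dots,v_j$, so there are at most $n^C$ frames.

The volume $V$ can be much larger than $|P|$. We call $P$ \emph{full} if
$V\le C_0|P|$, where $C_0$ is a sufficiently large constant. For $j=0$ we put $V=1$.

\begin{lemma}\label{la:full}
Every convex $P\subset S^n$ is a disjoint union of at most $C$ full convex sets.
\end{lemma}

\begin{proof}
Scale the box to $[-1,1]^j$. Then $\Sigma$ has volume at least $c$ and bounded
surface area. So it contains an axis-parallel cube of some side $c_1>0$. If
$c_1n_i\ge1$ for all $i$, then $|P|\ge(c_1/2)^jV$ and $P$ is full. Otherwise $P$
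consists of at most $2/c_1+1$ layers of smaller dimension, and we use induction.
\end{proof}

A \emph{cut} of a frame is a set of facet half-spaces, not necessarily all, of one
$j$-dimensional lattice polytope in its box. Counting cuts with a weight is what
avoids a logarithmic loss at the critical penalty.

\begin{lemma}\label{la:cuts}
For a frame with $V\le C_0N$ and every $T\ge1$,
\[
\sum_{\text{cuts }\mathcal H}T^{-d|\mathcal H|}\le n^C\exp\big(C(V/T)^\theta\big).
\]
\end{lemma}

\begin{proof}
Split $\mathcal H$ into parts $\mathcal H_J$, according to the support
$J\subset\{1,\dots,j\}$ of the primitive outer normal $\nu\in\Z^j$. It suffices to
bound the sum over the possible $\mathcal H_J$ for each $J$. If $|J|=1$, there
are at most $n^C$ of them.

Let $l=|J|\ge2$, and put $V_J=\prod_{i\in J}n_i$ and $[\nu]=\sum_in_i|\nu_i|$. The
members of $\mathcal H_J$ define facets of the projection $L$ of the polytope to
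$\R^J$. A lattice facet with primitive normal $\nu$ has area at least
$|\nu|/(l-1)!$. Its shadow along the $i$-th axis thus has area at least
$|\nu_i|/(l-1)!$. The shadows cover a face of the box at most twice, and hence
\begin{equation}\label{eq:normals}
\sum_{\nu\text{ in }\mathcal H_J}[\nu]\le CV_J .
\end{equation}

Put $\mu=1+(V/T)^\theta$, $\varepsilon=\mu^{-2/(l-1)}$ and $R=V_J/\mu$. Scale the
box to $[-1,1]^l$ and apply (B) to $L$. There are at most $e^{C\mu}$ classes.
Within a class, the integer $\max_L\langle\nu,\cdot\rangle$ takes at most
$1+\varepsilon[\nu]$ values. By \eqref{eq:normals},
$1\le\exp(C\mu-\sum[\nu]/R)$. The sum in question is therefore at most
\[
e^{C\mu}\prod_\nu\Big(1+T^{-d}(1+\varepsilon[\nu])e^{-[\nu]/R}\Big)
\le\exp\Big(C\mu+T^{-d}(1+2\varepsilon R)\sum_\nu e^{-[\nu]/(2R)}\Big),
\]
where $\nu$ runs through the integer vectors with support exactly $J$. The last
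sum equals $\prod_{i\in J}2/(e^{n_i/(2R)}-1)\le(4R)^l/V_J$. Finally,
\[
R^l/V_J=\mu(\varepsilon R)^{l-1},\qquad
\varepsilon R=V_J\,\mu^{-(l+1)/(l-1)}\le V\mu^{-1/\theta}\le T .
\]
So the whole exponent is at most $C\mu$.
\end{proof}

With $T=1$, the last two lemmas show that
\begin{equation}\label{eq:single}
\ln\#\{P\subset S^n\text{ convex}:|P|\le v\}\le C(\ln n+v^\theta).
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:dim}]
By Lemma~\ref{la:dim}(a) it suffices to count partitions. Refine a member of
$\mathfrak C^n_k$ into at most $Ck$ full pieces. There are at most $n^{Ck}$ choices
for their frames and for the way they are merged. The volumes of the frames add
up to at most $C_0N$. By Lemma~\ref{la:helly}, each full piece is determined by
its frame and a cut with at most $Ck$ members. Lemma~\ref{la:cuts} and concavity
give
\[
\ln|\mathfrak C^n_k|\le C\Big(k\ln n+k^2\ln T+k\Big(\frac N{kT}\Big)^\theta\Big)
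\qquad\text{for all }T\ge1 .
\]
The choices $T=N$ and $T=1$ yield the first and the third term of the minimum.

It remains to prove $\ln|\mathfrak C^n_k|\le Ck\rho_n$. Let first $d\ge3$, so that
$N=\rho_n^{1+1/\theta}$. If $k\ge\rho_n$, then $(N/k)^\theta\le\rho_n$. If
$k<\rho_n$, take $T=(\rho_n/k)^{1+1/\theta}$ and use $k\ln(e\rho_n/k)\le\rho_n$.

Let now $d=2$. For a piece $P$, consider the integers $x$ at which the vertical
section of $\conv P\cap(\conv P-(1,0))$ has length at least one. They form an
interval $I$. For $x\in I$, the piece contains two horizontal neighbours $(x,y)$
and $(x+1,y)$. Call the part of $P$ over $I\cup(I+1)$ its \emph{core}. The rest
consists of at most two convex \emph{tips}. In a column outside $I$, at most one
point of $P$ has its right neighbour in $P$. In each row, at most one point of $P$
does not. So the tips have at most $2n$ points. By \eqref{eq:single}, all tips can
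be specified in $\exp(Ckn^{1/3})$ ways. They determine the union $U$ of the cores.

Because of the horizontal neighbours, two cores keep their vertical order from
one column to the next. From left to right, the ordered list of cores thus changes
only by at most $2k$ insertions and deletions, and at most $4k$ pairs are ever
adjacent in it. Record these changes. For each adjacent pair, use (D) to record
at most four half-planes whose intersection contains the lower core and misses the
upper one. This leaves $n^{Ck}$ possibilities. The record determines the cores: as
we move upwards through $U$ in a column, the next core begins at the first point
outside the recorded intersection.

For $\mathfrak D^n$ in the plane we use \cite{ERS}: any $k\ge3$ disjoint compact
convex sets lie in convex polygons with disjoint interiors and at most $6k$ sides
in total. Apply this to small neighbourhoods of the hulls. Each piece is then the
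trace of the interior of its polygon. The case $k\le2$ is covered by (a), and so
$|\mathfrak D^n_k|\le n^{Ck}$.
\end{proof}

\subsection{Switchable Sets}\label{s:switch}

Write $m=d-1$, and denote lattice points by $(x,z)\in\Z^m\times\Z$. A quadratic
polynomial on $\R^m$ is \emph{steep} if its homogeneous part of degree two is at
least $1$ on $\Z^m\setminus\{0\}$.

\begin{lemma}\label{la:tangent}
Let $\phi$ and $-\psi$ be steep, and let $\omega:\Z^m\to\{0,1\}$ be arbitrary.
Then the lattice sets $\{z\ge\phi(x)+\omega(x)\}$ and $\{z<\psi(x)+\omega(x)\}$
are convex. For each $x_0\in\Z^m$ they lie in $\{z\ge\ell(x)+\omega(x_0)\}$ and in
$\{z<\ell(x)+\omega(x_0)\}$, where $\ell$ is the affine tangent at $x_0$ of $\phi$
and of $\psi$, respectively.
\end{lemma}

\begin{proof}
At lattice points $x\ne x_0$ we have $\phi\ge\ell+1$ and $\psi\le\ell-1$,
respectively. This gives the inclusions. They show that the convex hulls contain
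no additional lattice points over $x_0$.
\end{proof}

We shall build an interface which is steeply convex along one family of sets and
steeply concave along another. This needs a direction in general position. Let
$m\ge2$. For a unit vector $u\in\R^m$ and $p,q>0$ put
\[
x'=\langle x,u\rangle u,\qquad x''=x-x',\qquad
|x|_{p,q}^2=|x'|^2/p^2+|x''|^2/q^2 .
\]

\begin{lemma}\label{la:rot}
Given three pairs $(p,q)$, there is $u$ such that, for each of them,
$|v|_{p,q}\ge\frac16(pq^{m-1})^{-1/m}$ for all $v\in\Z^m\setminus\{0\}$.
\end{lemma}

\begin{proof}
Choose $u$ uniformly. For each pair, the forbidden region is a randomly rotated
ellipsoid whose semi-axes have product $6^{-m}$. Its radius $\varrho$ in a random
direction therefore has $\E\varrho^m=6^{-m}$. The expected number of nonzero
lattice points in it is at most
$\sum_{v\ne0}\mathbb P(|v|\le\varrho)\le\E(3\varrho)^m\le1/4$.
\end{proof}

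\begin{proposition}\label{pr:block}
For every $r\ge1$ there is a lattice box $B$ with at most $Cr^{1+1/\theta}$ points,
which fits into $S^n$ if $r\le c\rho_n$, and which has the following property.
There are disjoint sets $G,Z\subset B$ with $|Z|\ge r^2$ such that, for all
$Z'\subset Z$, both $G\cup Z'$ and its complement in $B$ are disjoint unions of at
most $Cr$ convex sets.
\end{proposition}

\begin{proof}
Let $d\ge3$. After increasing $r$ by a bounded factor, $b=r^{2/m}$ is an integer.
Put $p=b/r$ and $q=br^{-1/(m-1)}$, so that $pq^{m-1}=1$ and $p,q\le b$. By
Lemma~\ref{la:rot} we may assume that on $\Z^m\setminus\{0\}$
\begin{equation}\label{eq:minima}
|v|_{p,q}\ge\frac16,\qquad|v|_{b,q}\ge\frac1{6\sqrt b},\qquad
|v|_{p,b}\ge\frac1{6\sqrt b}.
\end{equation}
By (H) and the first bound, $\Z^m$ has a half-open fundamental parallelepiped $F$
on which $|\cdot|_{p,q}\le C$. Split each $x\in X=\{1,\dots,b\}^m$ as
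\[
x=s(x)+t(x),\qquad t(x)\in\Z^m,\quad x'-t(x)\in F .
\]
Then also $s(x)-x''\in F$, and so $|t(x)|_{b,q}\le C$ and $|s(x)|_{p,b}\le C$. By
\eqref{eq:minima} and comparison of volumes, $s$ and $t$ take at most
$Cb^{m/2}=Cr$ values. Their level sets are convex, because $F$ is. Define
\[
\chi(x)=36\,b\,\big(|s(x)|_{p,b}^2-|t(x)|_{b,q}^2\big).
\]
On a level set of $t$ we have $s=x-t$, so $\chi$ agrees there with a steep
polynomial. On a level set of $s$ the same holds for $-\chi$.

Let $B=X\times\{-H,\dots,H\}$ with $H=\lceil\max|\chi|\rceil\le Cb$. For
$\omega:X\to\{0,1\}$, divide the set $\{z\ge\chi(x)+\omega(x)\}$ according to $t$,
and its complement according to $s$. All pieces are convex by
Lemma~\ref{la:tangent}. The value $\omega(x)$ switches exactly the point
$(x,\lceil\chi(x)\rceil)$, and there are $b^m=r^2$ such points.

For $d=2$ let $b=\lceil r\rceil$, $h=2b^2+1$ and
$B=\{1,\dots,b\}\times\{0,\dots,bh-1\}$. For $(x,y)\in B$ put
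\[
t=\lfloor y/h\rfloor,\qquad z=y-ht,\qquad s=x-t,\qquad
\chi=b^2+s^2-t^2\in[0,h).
\]
Divide $\{z\ge\chi+\omega(x,t)\}$ according to $t$, and its complement according
to $s$. If $t$ or $s$ is fixed, then $(x,y)\mapsto(x,z)$ is the restriction of an
affine automorphism of $\Z^2$, and it maps the level set onto a rectangle. So
Lemma~\ref{la:tangent} applies again. There are at most $3b$ pieces and $b^2$
switchable points.
\end{proof}

Place translates of $B$ side by side in lexicographic order. For $r\le c\rho_n$,
any number $J\le cNr^{-1-1/\theta}$ of them fits into $S^n$, and the rest of $S^n$
is a disjoint union of at most $2d$ boxes.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:dim}(a)]
Let $r=\varepsilon\min\{k,\rho_n,(N/k)^\theta\}$ with a small constant
$\varepsilon$. If $r\ge1$, use $J=\lceil\varepsilon k/r\rceil\le2\varepsilon k/r$
translates. They fit, since $Jr^{1+1/\theta}\le2\varepsilon N$. The partitions have
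at most $CJr\le k$ pieces, and $Jr^2\ge\varepsilon kr$ points are switchable. Apply
Lemma~\ref{la:dim}(c).

If $r<1$, the bound $\Delta_n(k)\ge k\ln2$ suffices. It holds for both classes by
Lemma~\ref{la:dim}(b), since the last $k-1$ sites in lexicographic order can be
split off as singletons.
\end{proof}

\subsection{Disjoint Convex Hulls}\label{s:disjoint}

In the last construction, hulls from the two sides may overlap. We now shear the
pieces so that their bounding paraboloids are tangent to each other, and repeat
them periodically in the vertical direction. This leaves gaps, which we fill with
long lattice lines. For $d\ge3$ these lines can be made to miss each other.

\begin{proposition}\label{pr:disjoint}
Let $d\ge3$, $r\ge C$ and $r^C\le n$. For some $k\le CNr^{-1/\theta}$, the class
$\mathfrak D^n$ has a $k$-switchable set with at least $cNr^{-2/m}$ points.
\end{proposition}

\begin{proof}
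\emph{Step 1: directions.} Put $\alpha=r^{-1/(m-1)}$ and $\beta=1/r$, so that
$\beta\le\alpha\le1/2$. By Lemma~\ref{la:rot}, there is $u$ for which the norms
$|\cdot|_{1,1/\alpha}$ and $|\cdot|_{1/\beta,1}$ are at least $r^{-1/m}/6$ on
$\Z^m\setminus\{0\}$. Moving $u$ by at most $1/(6r)$ changes their values at $x$ by
at most $|x|/(2r)$, hence by at most one half. We use this freedom to arrange
that $u=v^*/|v^*|$, where $v^*$ and $v$ are orthogonal primitive integer vectors,
$|v|^2\le M:=|v^*|^2\le r^C$, and
\begin{itemize}
\item for $m\ge3$, all lattice points of $\R v+\R v^*$ lie in $\Z v+\Z v^*$;
\item for $m=2$, $|v|^2=M$ is a prime larger than $r$.
\end{itemize}

For $m\ge3$ we may assume that the third coordinate of $u$ is positive and largest
in modulus. Scale $u$ until this coordinate is a power of two of order $Cr$.
Round to an integer vector $v^*$ with $v_1^*$ odd and $v_2^*$ even, and let $v$ be
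the primitive vector in direction $(v_2^*,-v_1^*,0,\dots,0)$. The $2\times2$ minors
of $(v,v^*)$ include an odd number, $v_1v_3^*$ and $v_2v_3^*$. They are coprime,
which gives the required property.

For $m=2$ we use a special case of \cite{HL}: for large $X$, every sector of
opening $X^{-1/4}$ contains at least $cX^{3/4}/\ln X$ Gaussian primes of norm at
most $X$. All but $O(\sqrt X)$ of them have a prime norm above $\sqrt X$. Take
$X=(6r)^4$, let $v^*$ be such a Gaussian prime, and let $v$ be its rotation by a
right angle.

Let $h$ be the least power of two with $h\ge192\,r^{2/m}$. Then both forms
\begin{equation}\label{eq:forms}
h\big((1-\beta^2)|x'|^2+\alpha^2|x''|^2\big),\qquad
h\big(\beta^2|x'|^2+(1-\alpha^2)|x''|^2\big)
\end{equation}
are steep.

\emph{Step 2: active columns.} Let $W=\{y\in\R^m:|y|\le1/5\}$ for $m\ge3$. For
$m=2$, let $W$ be the half of this disc on which $\langle y,v\rangle>0$. For
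$s,t\in\Z^m$ and real $(x,z)$ put
\[
y=x'-t,\quad y^*=s-x'',\quad
a_t=z+2h\langle t,x''\rangle,\quad b_s=z-2h\langle s,x'\rangle .
\]
The functions $a_t$ and $b_s$ are affine. Since $x'\perp x''$,
\begin{equation}\label{eq:key}
y-y^*=x-s-t,\qquad a_t-b_s=2h\langle s,t\rangle+2h\langle y,y^*\rangle .
\end{equation}
The convex sets $U_t=\{x:y\in W\}$ are pairwise disjoint, and so are the convex
sets $V_s=\{x:y^*\in W\}$. Call $x\in\Z^m$ \emph{active} if it lies in some $U_t$.
This is equivalent to $x\in V_s$ for $s=x-t$, and then $y=y^*$.

The active set has period $M$ in each coordinate, and density at least $c$. To see
the latter, divide $\R^m/\Z^m$ into $C$ cells of diameter at most $1/5$. The
homomorphism $x\mapsto x'\bmod\Z^m$ sends a fraction $c$ of all residues into one
cell. Their differences are active if $W$ is the full ball. For $m=2$, discard the
$x$ with $\langle y,v\rangle=0$. They have $t\in\Z v^*$, so $\langle x,v^*\rangle$
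is within $\sqrt M$ of $M\Z$, and their density is at most $3/\sqrt M$. By the
symmetry $x\mapsto-x$, half of the others remain.

\emph{Step 3: the pieces.} We partition $\Z^d$ and restrict to $S^n$ at the end.
Each inactive column is a piece. Tile $\R^m$ by half-open boxes $Q$ with one side
of length $1/(5\beta)$ along $u$ and the other sides of length $1/(5m\alpha)$. On
the box with centre $o$ put
\[
\varphi(x)=h\alpha^2|(x-o)''|^2-h\beta^2|(x-o)'|^2 .
\]
Then $|\varphi|\le h/25$.

Let $(x,z)$ be a lattice point over an active $x=s+t$. By \eqref{eq:key}, there are
unique integers $i$ and $j=i-2\langle s,t\rangle$ such that
\[
w:=a_t-hi-h|y|^2=b_s-hj+h|y^*|^2\in[-h/2,h/2).
\]
Write $a=a_t-hi$ and $b=b_s-hj$. Fix arbitrary numbers $\omega(x,i)\in\{0,1\}$.
Call the point \emph{upper} if $w\ge\varphi(x)+\omega(x,i)$, and \emph{lower}
otherwise.

Upper points with $a\le h/4$ are grouped according to $(Q,t,i)$. Lower points with
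$b\ge-h/4$ are grouped according to $(Q,s,j)$. These \emph{bodies} consist of all
lattice points with
\begin{align*}
x\in Q\cap U_t,&\qquad h|y|^2+\varphi+\omega\le a\le h/4,\\
x\in Q\cap V_s,&\qquad -h/4\le b<-h|y^*|^2+\varphi+\omega,
\end{align*}
respectively. The curved constraints read $z\ge\phi(x)+\omega$ and
$z<\psi(x)+\omega$, where $\phi$ and $-\psi$ have the quadratic parts
\eqref{eq:forms}. So the bodies are convex by Lemma~\ref{la:tangent}.

Points with $a>h/4$ are always upper. The step $(v,-2h\langle t,v\rangle)$ changes
none of $t$, $y$ and $a_t$. Hence these points form complete lattice lines in this
direction, the \emph{upper lines}. Likewise, points with $b<-h/4$ are always lower.
They form \emph{lower lines} with the step $(v^*,2h\langle s,v^*\rangle)$, which
changes none of $s$, $y^*$ and $b_s$. Each line is a piece.

\emph{Step 4: the hulls are disjoint.} The hull of an upper piece lies over $U_t$,
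and that of a lower piece over $V_s$. So these hulls miss the inactive columns. On
the hulls we have
\[
\begin{array}{llll}
a/h\in[-0.05,\,0.25]&\text{(upper body)},&a/h\in(0.25,\,0.55]&\text{(upper line)},\\
b/h\in[-0.25,\,0.05]&\text{(lower body)},&b/h\in[-0.55,\,-0.25)&\text{(lower line)}.
\end{array}
\]
Two upper pieces are thus separated by $U_t$, by $Q$ or by the values of $a_t$, or
else they are parallel lines. The same applies to two lower pieces.

Suppose that the hulls of an upper piece with labels $(t,i)$ and a lower piece with
labels $(s,j)$ meet. By \eqref{eq:key}, at a common point $(a-b)/h$ is within
$0.08$ of the integer $2\langle s,t\rangle-i+j$. For a body and a line this is
impossible, because $(a-b)/h\in[0.2,0.8]$.

For two bodies, the boxes $Q$ agree and $(a-b)/h\in[-0.1,0.5]$. So the integer is
zero. Now \eqref{eq:key} gives
\[
\phi(x)-\psi(x)=h|y-y^*|^2=h|x-x_0|^2,\qquad x_0=s+t .
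\]
Thus $\phi$ and $\psi$ have the same tangent at the lattice point $x_0$. Either
$x_0$ lies in both $Q\cap U_t$ and $Q\cap V_s$, and then both bodies use the same
value $\omega(x_0,i)$, or it lies in neither, and we give it the value $0$ for
both. Lemma~\ref{la:tangent} places the bodies in complementary half-spaces, a
contradiction.

For two lines, the common point is reached from lattice points of the lines after
$\zeta$ and $\zeta^*$ steps, for some reals $\zeta,\zeta^*$. Then
\[
\zeta v-\zeta^*v^*\in\Z^m,\qquad
2h\big(\zeta\langle t,v\rangle+\zeta^*\langle s,v^*\rangle\big)\in\Z .
\]
It suffices to show $\zeta,\zeta^*\in\Z$, since different pieces share no lattice
point. For $m\ge3$ this follows from Step 1. For $m=2$, inner products with $v$
and $v^*$ show that $l=M\zeta$ and $l^*=M\zeta^*$ are integers. The squared length
of $\zeta v-\zeta^*v^*$ is an integer, and $2h$ is prime to $M$. Hence
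\[
l^2+l^{*2}\equiv0,\qquad l\langle t,v\rangle+l^*\langle s,v^*\rangle\equiv0\pmod M .
\]
So the prime $M$ divides $l^2(\langle t,v\rangle^2+\langle s,v^*\rangle^2)$. But
$\langle t,v\rangle=-\langle y,v\rangle\ne0$ and
$\langle s,v^*\rangle=\langle y^*,v^*\rangle$, so the second factor lies in
$(0,2M/25]$. Thus $M$ divides $l$, and then also $l^*$.

\emph{Step 5: counting.} There are at most $n^m$ inactive columns in $S^n$. The
steps of the lines have length at most $Ch\sqrt M$. Each line meeting $S^n$ has a
point within this distance of the boundary, so there are at most $Ch\sqrt M\,n^m$
such lines.

The boxes $Q$ have volume of order $r^2$ and diameter at most $r$. Hence at most
$Cn^m/r^2$ of them matter. For a given box, $t$ lies within $1/5$ of a segment of
length at most $r$, and $s$ within $1/5$ of an $(m-1)$-cube of side at most
$1/\alpha$. So each takes at most $Cr$ values. Over the box, $a_t$ and $b_s$ vary
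on $S^n$ by at most $n+Chr$, which leaves $Cn/h$ values of $i$ or $j$. Since
$r^C\le n$, the total number of pieces is at most $CN/(rh)\le CNr^{-1/\theta}$.

The set of upper points is a union of pieces. Each $\omega(x,i)$ switches exactly
one point, and these points recur with period $h$ in every active column. At
least $cN/h$ of them lie in $S^n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:dim}(b)]
Apply Proposition~\ref{pr:disjoint} with $r=(CN/k)^\theta$ and then
Lemma~\ref{la:dim}(c). Note that $Nr^{-2/m}=kr/C$. The condition $r^C\le n$ holds
if $N/k\le n^c$ and $n$ is large. For bounded $n$ use $\Delta_n(k)\ge k\ln2$.
\end{proof}

\subsection{Noise Projections and Small Penalties}

In this section the class is $\mathfrak C^n$ and the fits are piecewise constant.
Let $\pi_\PP$ be the orthogonal projection onto $\FF_\PP$, and put
\[
\tau_n=\ln n\quad(d=2),\qquad\tau_n=(\ln n)^3\quad(d=3),\qquad
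\tau_n=n^{(d-3)/2}\ln n\quad(d\ge4).
\]

\begin{theorem}\label{th:pure}
(a) With probability at least $1-n^{-2}$,
\[
\|\pi_\PP\xi\|^2\le C\sigma^2\tau_n|\PP|\qquad\text{for all }\PP\in\mathfrak C^n .
\]
On this event, $\|\hat f-\bar f\|^2\le3\|g-\bar f\|^2+2\lambda\sigma^2|\QQ|$ for all
segmentations $(\QQ,g)$ with $|\QQ|\le c\lambda/\tau_n$.

(b) Let $d\ge4$, $f=0$ and $1\le\lambda\le cn^{(d-3)/2}$. For Gaussian noise,
$\E\|\hat f\|^2\ge c\sigma^2N\lambda^{-4/(d-3)}$.
\end{theorem}

Take, for example, $\lambda=(\ln n)^4$. For $d\le3$, discrete signals with a
bounded number of convex pieces are recovered with error $O((\ln n)^4/N)$ per
pixel. For $d\ge4$, the risk decays only logarithmically, even for $f=0$.

The proof needs a grid version of the entropy bounds for convex sets
\cite{Bronshtein,Dudley}, which is derived in the Appendix.

\begin{lemma}\label{la:net}
For each $\mu\ge1$ there is a family $\mathscr N_\mu$ of at most $n^{C\mu}$ subsets
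of $S^n$ such that every convex $P\subset S^n$ differs from one of them in at most
$C|P|\mu^{-2/(d-1)}$ points.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:pure}]
(a) Add to $\mathscr N_\mu$ all convex sets with at most $\mu^{1/\theta}$ points,
and all pieces of convex partitions with at most $\mu$ pieces. By
\eqref{eq:single} and Lemma~\ref{la:helly}, its size remains at most $n^{C\mu}$.
Put $\mathscr N_{1/2}=\{\emptyset\}$ and $\xi(Q)=\sum_{s\in Q}\xi_s$. A union bound
shows that, with probability at least $1-n^{-2}$,
\[
|\xi(Q)-\xi(Q')|\le C\sigma\sqrt{|Q\triangle Q'|\,\mu\ln n}
\]
for all $\mu=1,2,4,\dots$, $Q\in\mathscr N_\mu$ and $Q'\in\mathscr N_{\mu/2}$.

Let $|\PP|=k$ and $P\in\PP$. Approximate $P$ successively in these families. The
chain ends with $P$ itself once $\mu\ge\mu_P:=\min\{k,|P|^\theta\}$. Therefore
\[
\frac{\xi(P)^2}{|P|}\le C\sigma^2\ln n\,
\Big(\sum_{\mu=2^i\le2\mu_P}\mu^{\frac{d-3}{2(d-1)}}\Big)^2 .
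\]
The sum of the left sides over $P\in\PP$ is $\|\pi_\PP\xi\|^2$. This settles
$d\le3$. For $d\ge4$ the square is at most $C\mu_P^{(d-3)/(d-1)}$, a concave
function of $|P|$. Apply Jensen's inequality and $\min\{k,(N/k)^\theta\}\le\rho_n$.

The common refinement of $\hat\PP$ and $\QQ$ is a convex partition with at most
$|\hat\PP||\QQ|$ pieces, and $\hat f-g$ is constant on each of them. So
\[
2\langle\xi,\hat f-g\rangle\le\tfrac14\|\hat f-g\|^2+C\sigma^2\tau_n|\hat\PP||\QQ|
\le\tfrac12\|\hat f-\bar f\|^2+\tfrac12\|g-\bar f\|^2+\lambda\sigma^2|\hat\PP|.
\]
Insert this into \eqref{eq:basic}.

(b) By minimality, $\|\hat f\|^2\ge\|\pi_\PP\xi\|^2-\lambda\sigma^2|\PP|$ for all
$\PP$. Take $J$ translates of the box from Proposition~\ref{pr:block}, with $J$ of
order $Nr^{-1-1/\theta}$. In each, let $Z'$ consist of the points of $Z$ with
positive noise. Then $\E\,\xi(G\cup Z')\ge c\sigma r^2$. For the resulting
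partition, the indicators of these $J$ disjoint sets lie in $\FF_\PP$. By the
inequalities of Bessel and Jensen,
\[
\E\|\hat f\|^2\ge\sigma^2J\big(c\,r^{3-1/\theta}-C\lambda r\big).
\]
Since $2-1/\theta=(d-3)/(d-1)$, the choice $r=(C\lambda)^{(d-1)/(d-3)}$ with large
$C$ gives the assertion. It satisfies $r\le c\rho_n$ in the stated range.
\end{proof}

\begin{remark}
The gap between $\tau_n$ and $\rho_n$ shows that bounds for the single projections
$\pi_\PP\xi$ do not imply a full oracle inequality. For this reason we have not used
Lemma~1 of \cite{DFLW}, whose proof bounds the projection onto a sum of two spaces
by the two separate projections. The gap also contrasts with the situations in
\cite{BM}, where minimal and optimal penalties differ by a constant factor.
\end{remark}

\begin{remark}
Some questions remain open. For small $k$, Theorem~\ref{th:dim} determines
$\Delta_n(k)$ only up to a logarithm. For $\mathfrak D^n$ and $d\ge3$, the critical
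penalty is located only between $n^c$ and $C\rho_n$. For traces of convex
tessellations of the continuous cube, our upper bounds apply, but we do not claim
that they are sharp. Nor do we give an efficient algorithm for $\hat f$.
\end{remark}

\section{Appendix}

A thin neighbourhood of a convex surface may contain far more lattice points than
its volume suggests. We deal with this by induction on the dimension.

\begin{proof}[Proof of Lemma~\ref{la:net}]
We show that a convex set $P$ of dimension at most $j$ can be described by
$C\mu\ln n$ bits, up to $C|P|\mu^{-2/(j-1)}$ points. For $j\le1$ the endpoints
give an exact description. Let $j\ge2$. By Lemma~\ref{la:full} and induction, we
may assume that $P$ is full and of dimension $j$.

Record its frame and scale the box to $[-1,1]^j$, so that the lattice has density
$V\le C_0|P|$. Let $\Gamma$ be the set of sites of $S^n$ in the box. Group the
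facets by the position and sign of the largest coordinate of their normal, in
modulus. This writes $\conv P$ as an intersection of at most $2j$ sets which, in
suitable coordinates, have the form $E=\{z\ge\phi(x)\}$, with $\phi$ convex and
$C$-Lipschitz. It suffices to approximate $E\cap\Gamma$.

For each $i\ge0$, partition $[-1,1]^{j-1}$ into $2^{i(j-1)}$ dyadic cubes $q$. Let
$\ell_q$ be a supporting affine function of $\phi$ at the centre $o$ of $q$. Put
\[
e_q=\sup_q(\phi-\ell_q),\qquad W_q=\{(x,z):x\in q,\ 0\le z-\ell_q(x)\le e_q\}.
\]
Over $q$ and outside $W_q$, membership in $E$ is decided by two half-spaces. Their
traces cost $C\ln n$ bits. For some vertex $o+v$ of $q$ we have
$e_q\le\phi(o+v)+\phi(o-v)-2\phi(o)$. By convexity, these second differences add up
to at most $C2^{-i}$ along each diagonal row of cubes. There are at most
$C2^{i(j-2)}$ such rows, and hence
\[
\sum_{q\text{ of level }i}\vol W_q\le C4^{-i}.
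\]

Call $q$ \emph{flat} if $W_q\cap\Gamma$ lies in a hyperplane. If $q$ is not flat,
a triangulation of $W_q\cap\Gamma$ has at least $|W_q\cap\Gamma|/(j+1)$ simplices,
each of volume at least $1/(j!\,V)$. So $|W_q\cap\Gamma|\le CV\vol W_q$.

Choose $I$ with $2^{I(j-1)}$ of order $\mu$. Subdivide until a cube is flat or has
level $I$, and record the half-spaces of all cubes visited. In the final cubes
which are not flat, at most $CV4^{-I}$ points remain undecided. In a flat final
cube $q$ with parent $\tilde q$, it remains to describe
$E\cap\Gamma\cap W_q\cap W_{\tilde q}$; at level $0$ we omit $W_{\tilde q}$. This
set is convex and has dimension at most $j-1$. Since parents are not flat, the
sets of level $i$ contain at most $CV4^{-i}$ points together.

Describe them by induction, with the parameter $2^{(I-i)(j-3/2)}$. The number of
bits is at most
\[
C\ln n\sum_{i\le I}2^{i(j-1)}\,2^{(I-i)(j-3/2)}\le C\mu\ln n .
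\]
For $j=2$ this causes no error. For $j\ge3$ the error is at most
\[
CV\sum_{i\le I}4^{-i}\,2^{-(I-i)(2+1/(j-2))}\le CV4^{-I}.
\]
Since $4^{-I}\le C\mu^{-2/(j-1)}$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AO} N.~Alon and S.~Onn. Separable partitions.
\emph{Discrete Appl. Math.} 91 (1999), 39--51.
\bibitem{AS} N.~Alon and S.~Smorodinsky. Extended VC-dimension, and Radon and
Tverberg type theorems for unions of convex sets. arXiv:2506.17777.
\bibitem{Andrews} G.~E. Andrews. A lower bound for the volume of strictly convex
bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.} 106
(1963), 270--279.
\bibitem{BV} I.~B\'ar\'any and A.~M. Vershik. On the number of convex lattice
polytopes. \emph{Geom. Funct. Anal.} 2 (1992), 381--393.
\bibitem{Birge} L.~Birg\'e. Model selection via testing: an alternative to
(penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab.
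Statist.} 42 (2006), 273--325.
\bibitem{BM} L.~Birg\'e and P.~Massart. Minimal penalties for Gaussian model
selection. \emph{Probab. Theory Related Fields} 138 (2007), 33--73.
\bibitem{BKLMW} L.~Boysen, A.~Kempe, V.~Liebscher, A.~Munk and O.~Wittich.
Consistencies and rates of convergence of jump-penalized least squares
estimators. \emph{Ann. Statist.} 37 (2009), 157--183.
\bibitem{Bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and
functions. \emph{Siberian Math. J.} 17 (1976), 393--398.
\bibitem{CG} S.~Chatterjee and S.~Goswami. Adaptive estimation of multivariate
piecewise polynomials and bounded variation functions by optimal decision trees.
\emph{Ann. Statist.} 49 (2021), 2531--2551.
\bibitem{Chazelle} B.~Chazelle. Convex partitions of polyhedra: a lower bound and
worst-case optimal algorithm. \emph{SIAM J. Comput.} 13 (1984), 488--507.
\bibitem{CGSWX} W.~Chen, G.~Ge, Y.~Shu, Z.~Wang and Z.~Xu. A Tverberg-type problem
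of Kalai: two negative answers to questions of Alon and Smorodinsky, and the power
of disjointness. arXiv:2510.20770.
\bibitem{DFLW} L.~Demaret, F.~Friedrich, V.~Liebscher and G.~Winkler. Complexity
$L^0$-penalized $M$-estimation: consistency in more dimensions. arXiv:1301.5492.
\bibitem{DLV} I.~Diakonikolas, J.~Li and A.~Voloshinov. Efficient algorithms for
multidimensional segmented regression. arXiv:2003.11086.
\bibitem{Doignon} J.-P. Doignon. Convexity in cristallographical lattices.
\emph{J. Geom.} 3 (1973), 71--85.
\bibitem{Donoho} D.~L. Donoho. Wedgelets: nearly minimax estimation of edges.
\emph{Ann. Statist.} 27 (1999), 859--897.
\bibitem{Dudley} R.~M. Dudley. \emph{Uniform Central Limit Theorems}. Cambridge
University Press, 1999.
\bibitem{ERS} H.~Edelsbrunner, A.~D. Robison and X.~Shen. Covering convex sets
with non-overlapping polygons. \emph{Discrete Math.} 81 (1990), 153--164.
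\bibitem{HL} G.~Harman and P.~Lewis. Gaussian primes in narrow sectors.
\emph{Mathematika} 48 (2001), 119--135.
\bibitem{KT} A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax Theory of Image
Reconstruction}. Springer, 1993.
\bibitem{LeCam} L.~Le~Cam. Convergence of estimates under dimensionality
restrictions. \emph{Ann. Statist.} 1 (1973), 38--53.
\bibitem{MT} E.~Mammen and A.~B. Tsybakov. Asymptotical minimax recovery of sets
with smooth boundaries. \emph{Ann. Statist.} 23 (1995), 502--524.
\bibitem{Massart} P.~Massart. \emph{Concentration Inequalities and Model
Selection}. Springer, 2007.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\end{thebibliography}
\end{document}
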